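# Identifying Mixtures of Bayesian Networks with a Near-Optimal Number of Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A hidden class that influences every observed variable turns a causal model into a mixture of Bayesian networks. For $k$ classes and a graph of total degree $\Delta$, existing general results need on the order of $\Delta^4\log k$ variables to identify the parameters and $\Delta^3\log k$ to identify the graph. We determine how many variables are needed, up to lower-order terms. Suppose that one component has $D$ parameters and the variables have $N$ joint states. If $2D(k+2D)\le N$, then for generic parameters the most parsimonious representation of the distribution recovers $k$, the Markov equivalence class, and the components up to an explicit relabeling. No graph has identifiable parameters when $kD>N$, the leading constant $2$ is best possible, and a term of order $D^2$ is necessary. For binary variables and in-degree $d$, the required number of variables is $d+\max\{d,\log_2k\}$ up to a logarithmic additive term, whatever the out-degree. The results extend to components with different graphs and imply consistency of BIC.

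## 1. Introduction

Data are often pooled from populations whose labels were not recorded. The label is then an unmeasured confounder of all observed variables. It hides their conditional independences, and neither back-door nor front-door adjustment applies. If the label takes finitely many values, the data follow a mixture of Bayesian networks (Thiesson et al., 1998; Garcia et al., 2005), and one can hope to remove the confounding by separating the components.

For the empty graph, this problem is well understood. Generic mixtures of $k$ binary product distributions are identifiable from $2\lceil\log_2k\rceil+1$ variables (Allman et al., 2009), and in fact almost up to the bound given by counting parameters (Catalisano et al., 2011; Bocci et al., 2014).

Much less is known when the graph has edges. Allman et al. (2015) classify networks with a binary hidden class and at most four binary variables. Stanghellini and Vantaggi (2013) characterize local identifiability of undirected models with a binary hidden variable, and name larger hidden alphabets and directed graphs as further cases. Alexandr et al. (2024) compute the dimension of two-component decomposable mixtures. Montúfar and Morton (2017) obtain dimensions of log-linear mixtures from error-correcting codes. These dimension results give neither uniqueness nor recovery of the graph.

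The closest results reduce the problem to mixtures of products by conditioning on separators, as did Anandkumar et al. (2012) for undirected models. Gordon et al. (2023) identify the parameters of a known graph from $(\Delta+1)^4$ times as many variables as a product mixture needs. Mazaheri et al. (2023) identify the equivalence class from order $\Delta^3\log k$ variables. Both give algorithms. However, both restrict the total degree, and it has remained open how many variables identification itself requires. We make the following contributions.

1. We prove local identifiability for every graph up to half the counting bound, less $D$ components (Theorem 1).
2. We show that local identifiability with $D$ spare components implies identifiability of the number of classes, the graph and the parameters. The remaining ambiguity is described exactly (Theorem 2).
3. We show that these bounds are nearly sharp (Section 6). For example, with $100$ classes and in-degree three, $17$ binary variables suffice and $14$ are necessary. The bound of Gordon et al., combined with that of Allman et al. (2009), is $3840$ even for total degree three.

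Our argument builds on two ideas from the study of secant varieties. The stabilization of intersections of generic tangent spaces goes back to Ådlandsvik (1987), and Taveira Blomenhofer and Casarotti (2023) combined it with an irreducible group action. Bayesian network models are not invariant under such an action, so we apply it to larger spaces at product distributions. The passage from tangent spaces to uniqueness follows Chiantini and Ottaviani (2012), Casarotti and Mella (2023), and Massarenti and Mella (2024). The last work needs only one spare component, for a single known variety with nondegenerate Gauss map. Here the competing graphs and their number are arbitrary, and the Gauss map can be degenerate.

## 2. Preliminaries

### 2.1 Notation

Variable $X_v$, $v\in[n]$, takes $q_v\ge2$ values. Write $N_A=\prod_{v\in A}q_v$ and $N=N_{[n]}$. Vectors in $\mathbb R^N$ are functions of the joint state $x$ and are multiplied pointwise.

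In a directed acyclic graph (DAG), $\mathrm{pa}(v)$ is the parent set of $v$ and $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$. A *v-structure* is a pattern $u\to v\leftarrow u'$ with $u,u'$ nonadjacent. Two DAGs are *equivalent* if they define the same positive distributions. This holds exactly when they have the same skeleton and v-structures (Verma and Pearl, 1990; Meek, 1995). "Generic" and "almost every" (a.e.) refer to Lebesgue measure.

### 2.2 Model Definition

A parameter $\theta=(w,p_1,\dots,p_n)$ of a DAG $G$ consists of a weight $w\ge0$ and conditional probability tables. It defines
$$\varphi_G(\theta)(x)=w\prod_vp_v(x_v\mid x_{\mathrm{pa}(v)}).$$
The parameters form a polyhedron of dimension
$$D(G)=1+\sum_v(q_v-1)N_{\mathrm{pa}(v)}.$$
Let $\mathcal M_G$ be the image of $\varphi_G$, and $\mathcal M_G^+$ its set of positive vectors. The interior of the polyhedron is mapped diffeomorphically onto $\mathcal M_G^+$, with inverse given by total mass and conditional probabilities.

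The observed distribution is
$$M=P_1+\dots+P_k,\qquad P_j=\varphi_{G_j}(\theta_j)\in\mathcal M^+_{G_j}.\tag{1}$$
The usual confounding model has a *common graph*, $G_1=\dots=G_k=G$. We leave the weights unnormalized. Our statements are invariant under scaling, so they also hold for a.e. parameter with total weight one.

**Definition 1 (Representation).** A representation of $M$ consists of any DAGs $H_1,\dots,H_r$ and vectors $Q_i\in\mathcal M_{H_i}$ with $\sum_iQ_i=M$. Its *size* is $\sum_iD(H_i)$.

**Goal.** We seek all representations of smallest size. Some parsimony requirement is unavoidable, since edges and components can always be added.

Let $\mathcal L(G)$ be the span of all functions of the form $f(x_{\mathrm{fa}(v)})$, and let $\ell(G)$ be its dimension. Throughout,
$$m=\sum_jD(G_j),\qquad D=\max_jD(G_j),\qquad \ell=\max_j\ell(G_j).$$

**Proposition 1.** The tangent space of $\mathcal M_G^+$ at $P$ lies in $P\mathcal L(G)$. Moreover, $D(G)\le\ell(G)\le2D(G)$, and $\ell(G)=D(G)$ if $G$ has no v-structure.

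All proofs are in Appendix A.

## 3. Stabilization of Generic Subspaces

Both main theorems use the following tool. A *family* is a map $\theta\mapsto V(\theta)\subseteq\mathbb R^N$, defined on a nonempty open subset of an affine space, where $V(\theta)$ is the column space of a matrix polynomial in $\theta$.

**Lemma 1 (Stabilization).** Fix finitely many families, a subspace $V_0$, a finite-dimensional space $E$, and linear maps $B_1,\dots,B_h:E\to\mathbb R^N$. For a list $V_1,\dots,V_s$ of these families, with repetitions allowed, put
$$K(\theta_1,\dots,\theta_s)=\Big\{a\in E:\ B_ca\in V_0+\sum_iV_i(\theta_i)\text{ for all }c\Big\}.$$
Then $\dim K$ equals a constant $e$ almost everywhere. One can append at most $\dim E-e$ entries so that, for the extended list, $K$ equals one fixed subspace almost everywhere.

## 4. Identifiability with First Derivatives

Let $T_j$ be the tangent space of $\mathcal M^+_{G_j}$ at $P_j$.

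**Definition 2 (Regular list).** The list $(G_1,\dots,G_k)$ is *regular* if $T_1+\dots+T_k$ is a direct sum for a.e. parameter.

Regularity means that the Jacobian of (1) generically has rank $m$. By the constant rank theorem, it is equivalent to generic local identifiability of the parameters. When it fails, a.e. $M$ has infinitely many representations on the true graphs.

***A motivating example.*** Let $G$ be a disjoint union of two complete DAGs. Components are then rank-one matrices, and
$$a_1\otimes b_1+a_2\otimes b_2=(a_1+\tau a_2)\otimes b_1+a_2\otimes(b_2-\tau b_1).$$
Thus $(G,G)$ is not regular, although it can have far fewer than $N$ parameters. If the two parts have equally many states, then $D=2\sqrt N-1$. The next theorem shows that such early failure requires $D$ to be at least of order $\sqrt N$.

**Theorem 1 (Local identifiability).** If $\sum_j\ell(G_j)+D\ell\le N$, then $(G_1,\dots,G_k)$ is regular.

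## 5. Identifiability with Second Derivatives

### 5.1 Identification of the Components and Graphs

***A motivating example.*** Let $G$ be the star $1\to2,\dots,1\to n$. Exchange $P_1$ and $P_2$ on the states with $x_1=1$, and leave them unchanged elsewhere. Both new components lie in $\mathcal M_G^+$, and their sum is the same. No number of variables removes this ambiguity. Allman et al. (2015) already found small networks whose ambiguity goes beyond a global exchange of labels.

**Definition 3 (Free root).** A vertex is a *free root* if it is adjacent to every other vertex and its parents are pairwise adjacent. Let $R(G)$ be the set of free roots.

Free roots are the only source of ambiguity under the following assumption.

**Assumption 1.** The list $(G_1,\dots,G_k)$ remains regular when any $D$ of its graphs are appended, with repetitions allowed.

By Theorem 1, Assumption 1 holds whenever
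$$\sum_j\ell(G_j)+2D\ell\le N.\tag{2}$$

Call a parameter direction $a$ *flat* at an interior point $\theta$ if $d^2\varphi_G(\theta)[a,b]$ lies in the tangent space at $\varphi_G(\theta)$ for every direction $b$. Mixing creates no new flat directions.

**Lemma 2.** Under Assumption 1, the following holds for a.e. parameter and every $j$. If $d^2\varphi_{G_j}(\theta_j)[a,b]\in T_1+\dots+T_k$ for all $b$, then $a$ is flat at $\theta_j$.

To describe flat directions, number the vertices of $G$ in a topological order. Call $v$ *full* if $\mathrm{pa}(v)=[v-1]$. Let $A(G)=[v]$ for the last full vertex $v$.

**Lemma 3.** Write $P=\varphi_G(\theta)$, with $\theta$ interior.

1. If $a$ is flat and $d\varphi_G(\theta)[a]=Pg$, then $g$ depends only on $x_{A(G)}$.
2. If a fixed function $g$ arises in this way at every $\theta$ in a nonempty open set, then $g$ depends only on $x_{R(G)}$.

These lemmas lead to the main result.

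**Theorem 2 (Global identifiability).** Suppose that Assumption 1 holds. For a.e. parameter, every representation $(H_i,Q_i)_{i\le r}$ of $M$ of size at most $m$ has size exactly $m$ and has $r=k$. There are permutations $\sigma_x$ of $[k]$ such that
$$Q_{\sigma_x(j)}(x)=P_j(x)\qquad\text{for all }j\text{ and }x,$$
where $\sigma_x(j)$ depends only on $x_{R(G_j)}$. Furthermore:

(a) If no $G_j$ has a free root, then after relabeling, $Q_j=P_j$ and $H_j$ is equivalent to $G_j$ for all $j$.

(b) For a common graph $G$, every $H_i$ is equivalent to $G$. There are exactly $(k!)^{N_{R(G)}}$ ordered representations on $(G,\dots,G)$. In particular, the components are unique up to relabeling if and only if $G$ has no free root.

**Remark 1.** If the common causal graph is known and has no free root, the joint law of the hidden class and the observed variables is generically identified up to relabeling. So is the effect of every intervention on the observed variables.

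### 5.2 Algorithm

Theorem 2 justifies the Bayesian information criterion (Schwarz, 1978) without knowledge of $k$ or of a degree bound.

> **BIC search.**
>
> 1. Given $t$ independent samples, consider all lists of DAGs of size at most $N$.
> 2. For each list, maximize the log-likelihood over mixtures with total weight one, and subtract $\frac12(\text{size}-1)\log t$.
> 3. Return a list of highest score and its fitted components.

**Theorem 3 (Correctness).** Under Assumption 1, for a.e. normalized parameter, the probability that the returned list supports a smallest representation of $M$ tends to one. The distance from the fitted components to the finite set described in Theorem 2 tends to zero in probability.

## 6. Sharpness of the Conditions

Consider a common graph $G$. Let $\kappa(G)$ be the largest $k$ for which $k$ copies of $G$ form a regular list.

**Proposition 2.** We have $\lfloor N/\ell\rfloor-D\le\kappa(G)\le N/D$. For every sink $v$, we also have $\kappa(G)\le N/N_{\mathrm{fa}(v)}$.

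Theorem 2 applies whenever $k\le\kappa(G)-D$, and in particular when $2D(k+2D)\le N$. The parameters are not even locally identifiable when $k>\kappa(G)$. Three comparisons follow.

- **Graphs without v-structures.** Here $\ell=D$. Theorem 2 applies for $k\le N/D-2D$, while identifiability fails for $k>N/D$.
- **The constant 2.** Take binary variables, one vertex with $d=\lfloor n/3\rfloor$ parents, and no other edges. Then $D=2^d+n$ and $\kappa(G)\le N/2^{d+1}=(\frac12+o(1))N/D$. Our sufficient condition reaches $(\frac12-o(1))N/D$.
- **The term $D^2$.** The example in Section 4 fails at $k=2$ with $D^2<4N$.

**Corollary 1 (Number of variables).** Consider $n\ge d+1$ binary variables and $k\ge2$, and put $D_*=(n-d+1)2^d$. The conclusions of Theorem 2 hold for every common graph of in-degree at most $d$ if
$$2D_*(k+2D_*)\le2^n,$$
and only if $kD_*\le2^n$ and $n\ge2d+3$. Hence the least number of variables from which they always hold is
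$$d+\max\{d,\log_2k\}+O\big(\log(2+d+\log_2k)\big).$$

## 7. Conclusion

For networks with at most a small multiple of $\sqrt N$ parameters, counting parameters determines the number of identifiable hidden classes up to a constant factor. Learning the graph and the number of classes costs at most $D$ components beyond local identifiability.

These are statements about generic parameters. They give no finite-sample bound, and the BIC search is not a polynomial-time algorithm. Whether efficient recovery is possible near this threshold remains open.

## Appendix A. Proofs

We use the following standard facts about semialgebraic sets (van den Dries, 1998). They are closed under projection and Boolean operations. Such a set either has interior or is null and nowhere dense. A semialgebraic relation admits a semialgebraic choice function on its domain. A semialgebraic function on an open set is $C^1$ on a dense open subset. All exceptional sets below are semialgebraic, so Fubini's theorem applies to them.

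We also need the derivatives of $\varphi=\varphi_G$ at an interior point, with $P=\varphi(\theta)$ and the vertices in topological order. Write a direction as $a=(ws_0,p_1s_1,\dots,p_ns_n)$. Here $s_0$ is a constant, and $s_v$ is a function of $x_{\mathrm{fa}(v)}$ with $\sum_{x_v}p_vs_v=0$. If $b$ corresponds in the same way to $(h_0,\dots,h_n)$, then
$$d\varphi[a]=P\sum_{v=0}^ns_v,\qquad d^2\varphi[a,b]=P\sum_{u\ne v}s_vh_u.\tag{3}$$

Every function has a unique expansion $f=f_0+\dots+f_n$, where $f_0$ is constant, $f_v$ depends on $x_{\le v}$, and $\sum_{x_v}p_vf_v=0$. Indeed, $f_v=\mathbb E[f\mid x_{\le v}]-\mathbb E[f\mid x_{<v}]$ under $P/w$. We call the $f_v$ the *increments* of $f$. By (3),
$$Pf\text{ is tangent at }P\iff\text{each }f_v\ (v\ge1)\text{ depends only on }x_{\mathrm{fa}(v)}.\tag{4}$$

Finally, the function
$$h_u^*=\mathbf 1[x_u=1]-p_u(1\mid x_{\mathrm{pa}(u)})$$
is an admissible choice of $h_u$. It vanishes nowhere, and it varies with $x_u$ for every value of the other variables.

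### A.1 Proof of Proposition 1

The inclusion follows from (3), and gives $D(G)\le\ell(G)$. Also,
$$\ell(G)\le\sum_vq_vN_{\mathrm{pa}(v)}\le2D(G).$$

The functions $\prod_{u\in S}\mathbf 1[x_u=c_u]$, with $S$ contained in some $\mathrm{fa}(v)$ and all $c_u\ne1$, form a basis of $\mathcal L(G)$. Without v-structures, each $\mathrm{fa}(v)$ is a clique. Every nonempty such $S$ then consists of its last vertex $v$ and a subset of $\mathrm{pa}(v)$. There are $(q_v-1)N_{\mathrm{pa}(v)}$ basis functions with last vertex $v$, so $\ell(G)=D(G)$. ∎

### A.2 Proof of Lemma 1

Put $S=V_0+\sum_iV_i(\theta_i)$ and $B=(B_1,\dots,B_h):E\to(\mathbb R^N)^h$. Then
$$\dim K=\dim E-\dim(BE+S^h)+\dim S^h.$$
The last two terms are ranks of polynomial matrices, so they are constant almost everywhere.

Appending an entry can only enlarge $K$. As long as some family increases its generic dimension, append that family. This stops after at most $\dim E-e$ steps.

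For the final list, fix $i$ and append another copy of $V_i$, with parameter $\theta_i'$. Let $\theta^{(i)}$ be $\theta$ with $\theta_i$ replaced by $\theta_i'$. Both $K(\theta)$ and $K(\theta^{(i)})$ lie in $K(\theta,\theta_i')$. All three have the same dimension almost everywhere, so they coincide almost everywhere. Replacing the parameters one at a time gives $K(\theta)=K(\theta')$ for a.e. pair $(\theta,\theta')$. Fubini's theorem completes the proof. ∎

### A.3 Proof of Theorem 1

For $\xi=(\xi_v)\in\prod_v\mathbb R^{q_v}$, define the family
$$V_G(\xi)=\operatorname{span}\Big\{f(x_{\mathrm{fa}(v)})\prod_{u\notin\mathrm{fa}(v)}\xi_u(x_u):\ v\in[n],\ f\text{ arbitrary}\Big\}.$$
For positive $\xi$, the product $P_\xi=\prod_v\xi_v(x_v)$ belongs to $\mathcal M_G^+$, and $V_G(\xi)=P_\xi\mathcal L(G)$ contains the tangent space there. Since the positive $\xi$ form an open set, $\dim V_G(\xi)\le\ell(G)$ for every $\xi$. For invertible matrices $C_v$ and $C=C_1\otimes\dots\otimes C_n$, we have
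$$C\,V_G(\xi)=V_G(C_1\xi_1,\dots,C_n\xi_n).\tag{5}$$

Fix $i$ and a positive $\xi^i$. Let $E$ be the tangent space of $\mathcal M_{G_i}^+$ at $P_{\xi^i}$. We claim that
$$E\cap\sum_{j<i}V_{G_j}(\xi^j)=0\quad\text{for a.e. }(\xi^j)_{j<i}.$$

Suppose not. Apply Lemma 1 with $V_0=0$ and the inclusion of $E$ as the only map. Since $e\ge1$, at most $D-1$ entries are appended. We obtain a fixed $y\ne0$ that lies in the extended sum $S(\xi)$ for a.e. $\xi$.

Invertible linear maps preserve null sets. By (5), for each fixed $C$, the vector $Cy$ therefore also lies in $S(\xi)$ almost everywhere. The matrices $C$ span all $N\times N$ matrices, so finitely many vectors $Cy$ span $\mathbb R^N$. Thus $S(\xi)=\mathbb R^N$ almost everywhere. This contradicts
$$\dim S(\xi)\le\sum_{j<i}\ell(G_j)+(D-1)\ell<N.$$

By the claim and Fubini's theorem, the $k$ tangent spaces are independent at some tuple of positive products. Some $m\times m$ minor of the Jacobian of (1) is therefore a nonzero polynomial, and is nonzero almost everywhere. ∎

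### A.4 Proof of Proposition 2

The lower bound is Theorem 1. Regularity requires $kD\le N$, which gives the first upper bound.

If $v$ is a sink, the tangent vectors $P_js_v$ in (3) sum to zero over $x_v$. For each $j$, they form a space of dimension $(q_v-1)N_{\mathrm{pa}(v)}$. All these spaces lie in $\{y:\sum_{x_v}y=0\}$, which has dimension $N(q_v-1)/q_v$. Regularity therefore requires $kN_{\mathrm{fa}(v)}\le N$. ∎

### A.5 Proof of Lemma 2

Take $j=1$. By Assumption 1 and Fubini's theorem, a.e. $\theta_1$ has the following property: in every extension of the list by at most $D$ entries, the tangent spaces are independent for a.e. value of the other parameters. Fix such a $\theta_1$.

Apply Lemma 1 with the following choices. The families are the tangent spaces of $G_1,\dots,G_k$, the initial list corresponds to $G_2,\dots,G_k$, and $V_0=T_1$. The space $E$ consists of the directions at $\theta_1$. The maps are $a\mapsto d^2\varphi_{G_1}(\theta_1)[a,b]$, with $b$ ranging over a basis.

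The direction that changes only the weight is flat by (3), so $e\ge1$. After at most $D-1$ additions, $K$ equals a fixed space $K^*$ almost everywhere. It contains the space $K$ of the original list almost everywhere. It suffices to show that each $a\in K^*$ is flat.

Fix $b$ and put $z=d^2\varphi_{G_1}(\theta_1)[a,b]$. For a.e. parameter of the extended list,
$$z=y_1+\sum_{i\ge2}y_i,\qquad y_i\in T_i.$$
Fix $i\ge2$ and replace $\theta_i$ by a generic $\theta_i'$. This gives a second expansion of the same $z$, with a new tangent space $T_i'$ in place of $T_i$. All the spaces, including both $T_i$ and $T_i'$, are independent, because at most $D$ entries have been added. Comparing the expansions gives $y_i=0$. Hence $z\in T_1$. ∎

### A.6 Proof of Lemma 3

Let $g=s_0+\dots+s_n$ come from a flat direction, and put $s_{<u}=\sum_{v<u}s_v$. Use the direction $b$ whose only nonzero entry is $h_u^*$. By (3),
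$$d^2\varphi[a,b]/P=s_{<u}h_u^*+\sum_{v>u}s_vh_u^*.$$
The first term is the $u$-th increment of this function, and $s_vh_u^*$ is its $v$-th increment for $v>u$. By (4), we obtain two facts.

(i) *The function $s_{<u}$ depends only on $x_{\mathrm{pa}(u)}$.* Indeed, division by $h_u^*$ shows that it depends only on $x_{\mathrm{fa}(u)}$, and it does not involve $x_u$.

(ii) *If $v\ge1$ and $s_v\ne0$, then $v$ is full.* Otherwise, choose $u<v$ outside $\mathrm{pa}(v)$. The product $s_vh_u^*$ varies with $x_u$ wherever $s_v\ne0$, contrary to (4).

Part 1 follows from (ii).

For part 2, let $J$ be the set of variables on which $g$ depends. Assume that $J\ne\emptyset$, and let $c=\max J$. Then $s_c\ne0$, so $c$ is full. For $u>c$ we have $s_{<u}=g$, so (i) gives $J\subseteq\mathrm{pa}(u)$.

Now let $u<c$. Choose a state $y$ of $[c-1]$ for which $g(y,\cdot)$ is nonconstant. A suitable small change of $p_c(\cdot\mid y)$ changes $\mathbb E[g\mid x_{\le u}=y_{\le u}]$. It leaves $\mathbb E[g\mid x_{<u}=y_{<u},x_u=y_u']$ unchanged for $y_u'\ne y_u$. Thus $s_u$ cannot vanish throughout an open set of parameters. By (ii), $u$ is full.

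It follows that $[c]$ is a clique. Each vertex of $J$ is adjacent to the rest of $[c]$, has all its parents in $[c]$, and is a parent of every later vertex. It is therefore a free root. ∎

### A.7 Proof of Theorem 2

Assumption 1 gives $m<N$. It also implies that $(G_j,G_j)$ is regular. By Proposition 2, the last vertex of $G_j$ is not full, so it lies outside $A(G_j)$.

**Step 1: a smooth family of competing representations.** There are finitely many lists $(H_1,\dots,H_r)$ of size at most $m$. Fix one. Let $\Phi$ and $\Psi$ be the mixture parameterizations of the true and competing lists.

Suppose that, on a set of parameters of positive measure, some representation on this list violates an assertion of the theorem other than the count in (b). By semialgebraic choice, there are a connected open set $O$ and a $C^1$ map $\eta$ that selects such a representation, with
$$\Psi(\eta(\theta))=\Phi(\theta)\qquad(\theta\in O).$$
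Shrink $O$ so that $d\Phi$ is injective, Lemma 2 holds throughout $O$, and $\eta(O)$ lies in the relative interior of one face of the competing parameter polyhedron.

By the chain rule, $d\eta$ has rank $m$. Hence the competing size is $m$, the face is the whole polyhedron, and $\eta$ is a local diffeomorphism. All $Q_i$ are positive. If $U_i$ denotes the tangent space of $\mathcal M^+_{H_i}$ at $Q_i$, then
$$W:=\bigoplus_jT_j=\bigoplus_iU_i.\tag{6}$$
We show that this representation satisfies all the assertions, which is a contradiction.

**Step 2: each $Q_i$ is a sum of flat tangent vectors.** Since $Q_i\in U_i\subseteq W$, we can write uniquely
$$Q_i=\sum_jd\varphi_{G_j}(\theta_j)[a_{ij}]=\sum_jg_{ij}P_j,\tag{7}$$
where $g_{ij}P_j$ denotes the $j$-th summand. Both $a_{ij}$ and $g_{ij}$ are $C^1$ in $\theta$. Summing over $i$ and using (6) gives $\sum_ig_{ij}=1$.

Multiply $Q_i$ by $1+\tau$, keeping the other competing components fixed. The local inverse of $\eta$ gives a curve $\theta(\tau)$, and $\theta_j'(0)=a_{ij}$ by (7). Scaling does not change $U_i$, so $W$ is constant along this curve. For every fixed direction $b$,
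$$d\varphi_{G_j}(\theta_j(\tau))[b]\in W.$$
Differentiating gives $d^2\varphi_{G_j}[a_{ij},b]\in W$. By Lemma 2, $a_{ij}$ is flat. By Lemma 3, $g_{ij}$ depends only on $x_{A(G_j)}$.

**Step 3: the functions $g_{ij}$ are indicators.** Let $\pi_i:W\to U_i$ be the projection given by (6). For a direction $b=(b_j)$, put $y=d\Phi[b]=\sum_jy_j$ with $y_j\in T_j$. Since $y=\sum_i\partial_bQ_i$ and $\partial_bQ_i\in U_i$, we have $\pi_iy=\partial_bQ_i$.

The derivative of the $j$-th summand in (7) is
$$d^2\varphi_{G_j}[a_{ij},b_j]+d\varphi_{G_j}[\partial_ba_{ij}].$$
It lies in $T_j$ by flatness. The $T_j$-component of $\pi_iy$ is therefore
$$(\pi_iy)_j=g_{ij}y_j+(\partial_bg_{ij})P_j.\tag{8}$$

Let $\Lambda_j$ consist of $P_j$ times the functions of $x_{A(G_j)}$. It contains the last term of (8) and is closed under multiplication by $g_{ij}$. Apply (8) to both $y$ and $\pi_iy$. Since $\pi_i^2=\pi_i$, we obtain
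$$(g_{ij}^2-g_{ij})y_j\in\Lambda_j\qquad\text{for all }y_j\in T_j.$$

Take $y_j=P_jh_u^*$, where $u$ is the last vertex of $G_j$. Neither $g_{ij}$ nor $(g_{ij}^2-g_{ij})h_u^*$ depends on $x_u$, whereas $h_u^*$ always varies with $x_u$. Hence $g_{ij}^2=g_{ij}$. By continuity, $g_{ij}$ is the same indicator function throughout $O$. By Lemma 3, it depends only on $x_{R(G_j)}$.

**Step 4: the indicators define permutations.** Put $J_i(x)=\{j:g_{ij}(x)=1\}$. For each $x$, these sets partition $[k]$, and they are nonempty because $Q_i>0$.

A complete DAG has $N>m$ parameters, so $H_i$ has nonadjacent vertices $u$ and $v$. Let $u$ precede $v$ in a topological order of $H_i$. Every $Q\in\mathcal M_{H_i}$ satisfies
$$Q(\alpha,\beta,z)\,Q(\alpha',\beta',z)=Q(\alpha,\beta',z)\,Q(\alpha',\beta,z),\tag{9}$$
where $Q(\cdot,\cdot,\cdot)$ is the marginal on $(u,v,\mathrm{pa}_{H_i}(v))$.

For $Q=\sum_jg_{ij}\varphi_{G_j}(\theta_j)$, equation (9) is a polynomial identity on $O$. It therefore holds for all parameters, including those on the boundary.

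Let $x,x'$ differ exactly at $u$ and $v$. Suppose that $j\in J_i(x)$ and $j'\in J_i(x')$ are distinct. Take $P_j$ and $P_{j'}$ to be the point masses at $x$ and $x'$, and give all other components weight zero. Then $Q$ is the sum of these two point masses, which violates (9). Thus $J_i(x)=J_i(x')$ is a singleton.

Every $x$ has such a partner $x'$. It follows that $r=k$. Defining $\sigma_x(j)=i$ when $g_{ij}(x)=1$ gives the required permutations.

**Step 5: the graphs.** First consider a common graph $G$, and put $R=R(G)$. No v-structure involves a free root. Orient the edges within $R$ acyclically, and orient all other edges incident to $R$ away from it. This preserves the skeleton and the v-structures. Consequently,
$$P\in\mathcal M_G^+\iff\text{every slice }P(x_R,\cdot)\text{ lies in }\mathcal M_{G-R}^+.\tag{10}$$
In case (b), it follows that $Q_i\in\mathcal M_G^+$. In case (a), $\sigma_x$ is constant. In either case, after relabeling, $Q_j\in\mathcal M_{G_j}^+$ throughout $O$.

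Since $\eta$ is a local diffeomorphism, an open subset of $\mathcal M_{H_j}^+$ lies in $\mathcal M_{G_j}^+$. Thus $D(H_j)\le D(G_j)$. Both lists have size $m$, so equality holds for every $j$, and this subset is open in both manifolds.

Among positive vectors, a DAG model is defined by the polynomial equations
$$Q(x_{\le v})Q(x_{\mathrm{pa}(v)})=Q(x_{<v})Q(x_{\mathrm{fa}(v)})$$
in the marginals. The equations of each model hold on an open set of parameters of the other, and hence on all of them. So $H_j$ and $G_j$ are equivalent. This gives the contradiction sought in Step 1.

Finally, by (10), every choice of one permutation for each state of $R$ gives a representation on $(G,\dots,G)$. Generically $P_j(x)\ne P_{j'}(x)$ for all $x$ and $j\ne j'$, so these $(k!)^{N_R}$ representations are distinct. ∎

### A.8 Proof of Theorem 3

This is the usual consistency argument for BIC. Let $\widehat M$ be the empirical distribution. Up to a term common to all lists, the negative score is
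$$t\min_Q\mathrm{KL}(\widehat M\,\|\,Q)+\tfrac12(\text{size}-1)\log t,$$
where $Q$ ranges over the compact set of normalized mixtures on the list.

If this set does not contain $M$, Pinsker's inequality shows that the first term exceeds a positive multiple of $t$ with probability tending to one. If it contains $M$, the first term lies between $0$ and $t\,\mathrm{KL}(\widehat M\|M)=O_p(1)$. There are finitely many lists. With probability tending to one, the winner therefore contains $M$ and has the smallest size among those that do.

Its fitted mixture converges to $M$ in probability. By compactness and continuity, its components approach the set of smallest representations of $M$, which Theorem 2 describes. ∎

### A.9 Proof of Corollary 1

For in-degree at most $d$,
$$D(G)\le1+\sum_{v=1}^n2^{\min\{v-1,d\}}=D_*,$$
and equality is attained. Sufficiency follows from (2) and Proposition 1.

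The condition $kD_*\le2^n$ is necessary by Proposition 2, and it excludes $n=1$. If $2\le n\le2d+2$, the example in Section 4 can be built with in-degree at most $d$. Hence $n\ge2d+3$ is necessary. Together these give $n\ge d+\max\{d,\log_2k\}$.

Conversely, $D_*\le(n+1)2^d$ and $2D_*(k+2D_*)\le\max\{4kD_*,8D_*^2\}$. The sufficient condition therefore holds whenever
$$n\ge d+\max\{d,\log_2k\}+2\log_2(n+1)+3.$$
This proves the stated estimate. ∎
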